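# Selection Consistency of Group Bridge Iterates under the Sparse Riesz Condition: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Summary

In the integrative analysis of censored survival data, markers can be selected by repeatedly reweighting a group Lasso. Ma, Dai, Huang and Xie (2012) state that one reweighting step is selection consistent. They assume a fixed number of markers, sub-Gaussian errors independent of the Kaplan–Meier weights, a sparse Riesz condition and a tuning condition. We give a short, self-contained proof, in which one deterministic lemma handles the initial estimate and all later iterates. The lemma caps the number of false positives and shows that the cap is never reached.

The published statement needs two corrections, and we show why: the loss must be normalized consistently, and the Riesz condition must hold in each study. Its tuning condition also forces the coefficients to diverge. We therefore prove consistency for fixed coefficients as well, with $d=e^{o(n)}$ genes and suitable tuning. That case assumes fixed populations, comparable study sizes, and errors independent of covariates and weights jointly.

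**Keywords:** Accelerated failure time model; Group Lasso; Integrative analysis; Selection consistency; Sparse Riesz condition

## 1. Introduction

A prognosis study typically measures thousands of genes on a modest number of patients, so it is attractive to analyze several studies together. Ma et al. (2012) fit an accelerated failure time (AFT) model to each study and treat the coefficients of one gene across studies as a group. Their algorithm starts from the group Lasso (GLasso) and reweights its penalty. Their main theorem, Theorem 2, says that the first reweighted estimate selects exactly the true markers with probability tending to one. For its proof they refer to Wei and Huang (2010), Huang and Ma (2010) and earlier work on the adaptive Lasso.

The difficulty is that the sparse Riesz condition (SRC) controls only sparse vectors, whereas the GLasso error is not known in advance to be sparse. Two routes around this are established. Zhang and Huang (2008) control the model size along the solution path. Wei and Huang (2010) adapt their analysis to groups, and Bellec and Zhang (2019, Section 7.1) give a refined deterministic bound on false positives. The shorter route places the error in a cone and cuts it into blocks of decreasing magnitude to obtain a restricted eigenvalue (Bickel et al. 2009). The model size is then bounded in a further step (Belloni and Chernozhukov 2013). Foucart (2022) and McRae (2024) also use sorted blocks. The reweighted estimate is usually handled by checking a weighted irrepresentable condition (Huang et al. 2008) or by counting its false positives (van de Geer et al. 2011).

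Our argument minimizes the objective over coefficient matrices with at most $s$ false positives. The error is then sparse by construction, and two applications of the Cauchy–Schwarz inequality show that there are fewer than $s$ false positives. There is thus room to vary any further gene, so the minimizer is global. This needs no cone, sorting, restricted eigenvalue, solution path or matrix inverse. The same lemma gives uniqueness, the error bound, the model size and exact selection at every iteration.

Several ingredients are borrowed. Counting large gradient coordinates is standard, and our count has the form used by Foucart (2022) and McRae (2024). Forcing the count below one appears in van de Geer et al. (2011). That an unsaturated constraint certifies global optimality is familiar from low-rank optimization (Burer and Monteiro 2003; Bach et al. 2008, Proposition 4). Xiao and Zhang (2013) propagate sparsity along the iterates of an algorithm, and Zhang (2026) obtains sharp restricted isometry thresholds for the sparsity-capped Lasso itself. Our contribution is to use the cap as a proof device that replaces both routes above. We are not aware of an earlier proof along these lines.

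Section 2 sets up the model and the estimates. Section 3 contains the theorems and complete proofs, and Section 4 discusses their scope. Examples concerning the assumptions are collected in the Appendix.

## 2. Integrative Analysis and Penalized Selection

### 2.1 Data and model

There is a fixed number $M$ of studies, of sizes $n^{(m)}$, with $n=\sum_m n^{(m)}$. In study $m$, the log failure time is
$$T=\alpha^{(m)}+\beta_0^{(m)\prime}X+\varepsilon,\qquad X\in\mathbb R^d .$$
With $C$ the log censoring time, we observe $X$, $Y=\min(T,C)$ and $\delta=I(T\le C)$.

The vectors $\beta_0^{(m)}$ are the columns of a $d\times M$ matrix $\beta_0$. For any such matrix $\beta$, the row $\beta_j$ belongs to gene $j$. All norms and inner products are Euclidean. Put
$$A=\{j:\beta_{0j}\ne0\},\qquad q=|A|,\qquad b=\min_{j\in A}\|\beta_{0j}\|.$$
A *false positive* of $\beta$ is an index $j\notin A$ with $\beta_j\neq0$. Unless stated otherwise, $d$, $\beta_0$ and the distributions may depend on $n$.

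### 2.2 Weighted least squares

Order the $k$ subjects of a study by $Y$. The subject of rank $i$ receives the Kaplan–Meier weight $\delta_{(i)}a_i$ (Stute 1993), where
$$a_i=\frac1{k-i+1}\prod_{l<i}\Big(\frac{k-l}{k-l+1}\Big)^{\delta_{(l)}}.$$
These weights sum to at most one and are positive exactly for uncensored subjects. Since $a_{i+1}\ge a_i$, a later failure never has a smaller weight than an earlier one.

From now on, $w_i^{(m)}$ is the weight of subject $i$, so it carries the same index as that subject's error. Bars denote weighted means, and we omit the study superscript inside sums. The loss is
$$R(\beta)=\frac12\sum_m\sum_i w_i\big\{Y_i-\bar Y-\beta^{(m)\prime}(X_i-\bar X)\big\}^2 .$$
Its Hessian $\Sigma$ is positive semidefinite and acts on column $m$ through
$$\Sigma^{(m)}=\sum_i w_i(X_i-\bar X)(X_i-\bar X)'.$$
Because $Y_i=T_i$ whenever $w_i>0$, the entries of $-\nabla R(\beta_0)$ are
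$$\xi_j^{(m)}=\sum_i w_i(X_{ij}-\bar X_j)\varepsilon_i .\tag{1}$$
We measure the noise by $z=\max_j\|\nabla_jR(\beta_0)\|$.

### 2.3 Penalized selection

Fix $0<\gamma<1$ and take nonrandom tuning parameters $\lambda,\mu>0$. Every estimate below minimizes
$$Q(\beta)=R(\beta)+\sum_j p_j\|\beta_j\|\tag{2}$$
for some levels $p_j\in[0,\infty]$, where $p_j=\infty$ forces $\beta_j=0$. The GLasso estimate $\hat\beta^{[0]}$ uses $p_j=\lambda$. The iterate $\hat\beta^{[k+1]}$ uses $p_j=\mu\|\hat\beta^{[k]}_j\|^{\gamma-1}$.

The algorithm of Ma et al. (2012) has $\mu=\kappa\lambda$ for a constant $\kappa>0$. Their one-step estimate is $\hat\beta^{[1]}$ with $\gamma=\kappa=1/2$.

## 3. Asymptotic Properties

### 3.1 The GLasso estimate

We use the following assumptions of Ma et al. (2012).

**(A1)** The number $q\ge1$ is fixed.

**(A2)** Subjects within a study are independent and identically distributed. The errors are centered and sub-Gaussian: $Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$ and a constant $\sigma$.

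**(A3)** In each study, the vector of errors is independent of the vector of weights. The covariates are uniformly bounded.

**(A4)** There are constants $0<c_*<c^*$ with the following property. Put $\bar c=c^*/c_*$ and $q^*=(3+4\bar c)q\le d$. Let $\Omega$ be the event that every principal submatrix of order at most $q^*$, of every $\Sigma^{(m)}$, has its eigenvalues in $[c_*,c^*]$. Then $P(\Omega)\to1$.

For centered errors, (A2) is equivalent to their sub-Gaussian tail bound (Vershynin 2018, Proposition 2.5.2). Condition (A4) incorporates two corrections.

- *Scale.* They divide the weighted Gram matrix by $n$. With weights summing to at most one and bounded covariates, the result tends to zero and cannot satisfy the SRC. Their conditions are therefore read for the loss $nR$, so that their tuning parameter is $\lambda_n=n\lambda$. Keeping the loss $R$ with $\lambda=\lambda_n$ makes the theorem false (Example 1).
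- *Separate studies.* They impose the SRC on the sum of the study matrices. Under that condition alone, no estimate can be selection consistent (Example 2).

On $\Omega$, summing over columns gives
$$c_*\|h\|^2\le\langle h,\Sigma h\rangle\le c^*\|h\|^2\quad\text{if $h$ has at most $q^*$ nonzero rows.}\tag{3}$$

**Theorem 1.** *Assume (A1) and (A4), and let $K=4\sqrt q/(3c_*)$. On the event $\Omega\cap\{3z\le\lambda\}$, the GLasso estimate is unique, selects at most $(1+4\bar c)q$ genes, and satisfies $\|\hat\beta^{[0]}-\beta_0\|\le K\lambda$.*

In particular, on this event it retains every true marker if $K\lambda<b$. This is the content of Theorem 1 of Ma et al. (2012), with the required lower bound on $\lambda$ made explicit.

*Proof.* Apply the following lemma with $u=4\lambda/3$ and $v=2\lambda/3$. ∎

**Lemma 1.** *Suppose that (3) holds, that $0<u\le2v$, and that*
$$p_j\le u-z\quad(j\in A),\qquad p_j\ge v+z\quad(j\notin A).$$
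*Then $Q$ has a unique minimizer. It lies within $u\sqrt q/c_*$ of $\beta_0$ and has at most $\bar c\,q\,u^2/v^2$ false positives.*

*Proof.* Discard the rows with $p_j=\infty$. Let $s=\lfloor4\bar cq\rfloor+1$, so that $q+s\le q^*$. Let $\beta$ minimize $Q$ among matrices with at most $s$ false positives. It exists because these matrices form finitely many subspaces, and $Q$ is strongly convex on each. Write $N$ for its set of false positives, and put
$$h=\beta-\beta_0,\qquad g=\Sigma h=\nabla R(\beta)-\nabla R(\beta_0).$$

*The error.* Any row in $A\cup N$ can be varied without violating the cap. Hence $\|\nabla_jR(\beta)\|\le p_j$ for $j\in A$, and $\nabla_jR(\beta)=-p_jh_j/\|h_j\|$ for $j\in N$. It follows that
$$\|g_j\|\le u\quad(j\in A),\qquad\langle g_j,h_j\rangle\le-v\|h_j\|\quad(j\in N).\tag{4}$$
As $h$ vanishes outside $A\cup N$, (3) and (4) give
$$c_*\|h\|^2\le\langle h,\Sigma h\rangle\le u\sum_{j\in A}\|h_j\|\le u\sqrt q\,\|h\| .$$
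Thus $\|h\|\le u\sqrt q/c_*$ and $\langle h,\Sigma h\rangle\le qu^2/c_*$.

*The count.* Let $E=\{j\notin A:\|g_j\|\ge v\}$, which contains $N$ by (4). Take $D\subseteq E$ with $|D|\le s$, and let $g_D$ be $g$ with the rows outside $D$ set to zero. The Cauchy–Schwarz inequality for $\Sigma$ gives
$$\|g_D\|^4=\langle g_D,\Sigma h\rangle^2\le\langle g_D,\Sigma g_D\rangle\langle h,\Sigma h\rangle\le\bar c\,q\,u^2\|g_D\|^2 .$$
Since $\|g_D\|^2\ge|D|v^2$, we get $|D|\le\bar cqu^2/v^2<s$. So $E$ has no subset of size $s$, and we may take $D=E$:
$$|N|\le|E|\le\bar c\,q\,u^2/v^2<s .$$

*The cap is not reached.* Since $|N|<s$, any single row of $\beta$ can be varied without violating the cap. Therefore $-\nabla_jR(\beta)\in p_j\,\partial\|\beta_j\|$ for every $j$. This says that $0\in\partial Q(\beta)$, so $\beta$ is a global minimizer.

*Uniqueness.* Let $\beta^\dagger$ be any global minimizer. Then $Q$ is constant on the segment from $\beta$ to $\beta^\dagger$. The loss and the penalty are both convex, so the loss is affine there, and hence $\Sigma(\beta^\dagger-\beta)=0$. Thus $\beta^\dagger$ has the same $g$. By (4) applied to $\beta^\dagger$, its false positives lie in $E$. The difference $\beta^\dagger-\beta$ vanishes outside $A\cup E$, so it is zero by (3). ∎

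### 3.2 The iterative estimate

The tuning condition of Ma et al. (2012) is as follows.

**(A5)** With $r_n=\sqrt{\log d/n}$ and $\lambda_n=n\lambda$,
$$\frac{\sqrt{\log q}}{b\sqrt n}+\frac{\sqrt{n\log(d-q)}}{\lambda_nr_n}+\frac{\sqrt q\,\lambda_n}{nb}\to0 .$$

We shall see that (A5) forces $b\to\infty$. Inverting $r_n$, to match the convention of Wei and Huang (2010), makes the theorem false (Example 3). To cover the fixed coefficients that Ma et al. have in mind, we also consider an alternative to (A5).

**(B)** The nonzero coefficients, and the law of $(\beta_0^{(m)\prime}X,\varepsilon,\delta)$ in each study, do not change with $n$. Each $n^{(m)}/n$ is bounded away from zero. In each study, the errors are independent of the covariates and weights jointly.

**Theorem 2.** *Assume (A1), (A4) and one of the following.*

*(a) Conditions (A2), (A3) and (A5) hold, and $\mu=\kappa\lambda$.*

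*(b) Conditions (A2), (A3) and (B) hold, and $\mu=\kappa\lambda$. Moreover $\lambda\to0$, $n\lambda^2\to\infty$ and $n\lambda^2\ge K_0\log d$, for a sufficiently large constant $K_0$.*

*(c) The tuning parameters satisfy*
$$P(3z\le\lambda)\to1,\qquad\frac\lambda b\to0,\qquad\frac{z\lambda^{1-\gamma}}\mu\to_p0,\qquad\frac\mu{b^{2-\gamma}}\to0 .$$

*Then, with probability tending to one, all the iterates $\hat\beta^{[k]}$, $k\ge1$, are unique and satisfy $\{j:\hat\beta_j^{[k]}\ne0\}=A$.*

Case (a) with $k=1$ and $\gamma=\kappa=1/2$ is Theorem 2 of Ma et al. (2012), corrected as in Section 3.1. Their additional assumption that the Gram matrix of the true markers is positive definite is not needed. In case (b), a suitable $\lambda$ exists whenever $\log d=o(n)$. Case (c) contains the other two.

*Proof.* First assume (c). Set
$$u=\mu(b/2)^{\gamma-1}+z,\qquad v=\mu(K\lambda)^{\gamma-1}-z .$$
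After division by $\mu\lambda^{\gamma-1}$, these converge in probability to $0$ and $K^{\gamma-1}$, respectively. Also $u/b\to_p0$. So, with probability tending to one, $\Omega$ occurs and
$$3z\le\lambda,\qquad K\lambda\le b/2,\qquad u\sqrt{\bar cq}<v,\qquad u\sqrt q/c_*\le b/2 .$$

Work on this event. Call $\beta$ *accurate* if $\|\beta_j\|\ge b/2$ for $j\in A$ and $\|\beta_j\|\le K\lambda$ for $j\notin A$. By Theorem 1, $\hat\beta^{[0]}$ is accurate.

If $\hat\beta^{[k]}$ is accurate, the next penalty levels satisfy the hypotheses of Lemma 1 with the above $u$ and $v$. Hence $\hat\beta^{[k+1]}$ is unique, has fewer than one false positive, and lies within $b/2$ of $\beta_0$. It therefore selects exactly $A$ and is again accurate. Induction proves case (c).

The other cases need only a bound on the noise.

**Lemma 2.** *Assume (A1)–(A4).*

*(i) We have $z=O_p(1)$.*

*(ii) If (B) also holds, there is a constant $c>0$ such that $P(z>t)\le2Md\,e^{-cnt^2}+o(1)$, uniformly in $t>0$.*

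*Proof.* (i) On $\Omega$ we have $\Sigma^{(m)}_{jj}\le c^*$. The Cauchy–Schwarz inequality in (1) then gives $z^2\le c^*\sum_m\sum_iw_i\varepsilon_i^2$. By (A2) and (A3), the right side has expectation at most $c^*M\sigma^2$.

(ii) Fix a study. If its errors vanish almost surely, it contributes nothing to $z$. Otherwise choose $\Delta>0$ with $P(\varepsilon_1-\varepsilon_2>\Delta)>0$. We first show that its weights are of order $1/n$.

Let $\eta_i=\beta_0^{(m)\prime}X_i$, which is bounded. By (A4), $P(\delta=1)>0$. Let $\eta^*$ be the essential supremum of $\eta_i$ given $\delta_i=1$, and put
$$J=\{i:w_i>0,\ \eta_i>\eta^*-\Delta\}.$$
For $l\ne i$, the events $\{i\in J,\ w_l>w_i\}$ and $\{\varepsilon_i-\varepsilon_l>\Delta\}$ are independent by (B). They are also almost surely disjoint, because together they would make subject $i$ fail later than subject $l$ with a smaller weight. The second has positive probability, so the first has probability zero.

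Thus every member of $J$ carries the largest weight, and $\max_iw_i\le1/|J|$. The size of $J$ is binomial with a fixed positive success probability. Hence $\max_iw_i\le K_1/n$ with probability tending to one, for some constant $K_1$.

Given the covariates and weights of the study, $\xi_j^{(m)}$ is sub-Gaussian with variance proxy
$$\sigma^2\sum_iw_i^2(X_{ij}-\bar X_j)^2\le\sigma^2\,\Sigma^{(m)}_{jj}\max_iw_i .$$
With probability tending to one, this is at most $\sigma^2c^*K_1/n$ for all $j$. If $z>t$, then some $|\xi_j^{(m)}|$ exceeds $t/\sqrt M$. The Chernoff bound and a union bound over $j$ and $m$ give (ii). ∎

Now assume (a). Since $d\ge q^*\ge7q$, we have $d-q\ge\sqrt d$. The second term of (A5) equals $\lambda^{-1}\{\log(d-q)/\log d\}^{1/2}$, so $\lambda\to\infty$. The third term gives $\lambda/b\to0$, and in particular $b\to\infty$. With $z=O_p(1)$ and $\mu=\kappa\lambda$, all four conditions of (c) follow.

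Finally assume (b), with $K_0\ge18/c$. Lemma 2(ii) gives
$$P(3z>\lambda)\le2Me^{-cn\lambda^2/18}+o(1)\to0 .$$
When $3z\le\lambda$, we have $z\lambda^{1-\gamma}/\mu\le\lambda^{1-\gamma}/(3\kappa)\to0$. The remaining conditions of (c) hold because $b$ is fixed and $\lambda\to0$. ∎

## 4. Discussion

All the high-dimensional geometry in the proof is contained in Lemma 1. Once that lemma is available, exact selection amounts to comparing two penalty levels. The constants are explicit, and a single event serves all iterations. Under the assumptions of case (b), with $d\to\infty$ and $\lambda=\sqrt{K_0\log d/n}$, Theorem 1 also gives the rate $\sqrt{\log d/n}$ stated by Ma et al. (2012). The noise bound behind this rate does not follow from (A1)–(A4) alone (Example 4).

The results have two limitations. First, they concern the iterates of the algorithm, and we make no claim about the global minimizer of the nonconvex bridge objective. Second, the inherited assumption (A3) is strong. It makes the censoring indicator independent of the error, which ordinary independent censoring does not guarantee. Theorem 1 and Theorem 2(c) do not use (A3), so they apply under any censoring model for which (A4) holds and $z$ can be suitably bounded.

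## Appendix: Examples on the Assumptions

The proofs above do not depend on these examples. Unless stated otherwise, take two studies of equal size, $d=35$, $q=1$ and no censoring. The covariates are independent random signs, and the errors are standard normal and independent of them. Each $\Sigma^{(m)}$ then converges to the identity, and (A1)–(A4) hold.

**Example 1 (scale).** Take $\lambda_n=n^2$ and $b=n^{3/2}$, so that the limit in (A5) holds. Suppose the penalty $\lambda_n$ is added to $R$ rather than to $nR$. Since $\nabla R(0)=O_p(n^{3/2})=o_p(\lambda_n)$, the GLasso estimate is zero with probability tending to one. So are all the iterates.

**Example 2 (pooled SRC).** In the second study only, let gene 2 be a copy of gene 1. The limit of $\Sigma^{(1)}+\Sigma^{(2)}$ has eigenvalues in $[1,3]$. The pooled SRC therefore holds with $c_*=1/2$, $c^*=4$ and $q^*=35$.

Compare two models whose only nonzero row is $(1/n,n^2)$, placed at gene 1 in one model and at gene 2 in the other. Both satisfy (A5) with $\lambda_n=n^2$. The second study has the same law under both models, and the Kullback–Leibler divergence for the first study is $1/(2n)$. By Pinsker's inequality, the total variation distance between the two models tends to zero. No estimate can select consistently under both.

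**Example 3 (inverted $r_n$).** Fix $\beta_0$, and take $\gamma=\kappa=1/2$ and $\lambda_n=n^{1/8}$, so that $\lambda=n^{-7/8}$. Then (A5) holds if $r_n$ is replaced by $\sqrt{n/\log d}$.

Let $\bar\beta$ be the least squares estimate. By the optimality conditions, any minimizer of (2) is within $O_p(\max_jp_j)$ of $\bar\beta$. For $j\notin A$, the row $\sqrt n\,\bar\beta_j$ has a nondegenerate normal limit. Thus $\hat\beta^{[0]}=\bar\beta+O_p(n^{-7/8})$, and the next penalty levels are $O_p(n^{-7/8}n^{1/4})=o_p(n^{-1/2})$. Consequently $\hat\beta^{[1]}$ selects all $d$ genes with probability tending to one.

**Example 4 (changing populations).** Fix $\beta_0$ and let the errors be random signs. Censor each subject, independently of everything else and with probability $1-n^{-1/2}$, at a time before every possible failure. Leave the other subjects uncensored.

In each study, about $\sqrt n/2$ subjects then share the weight equally. Conditions (A1)–(A4) hold, but by the central limit theorem $n^{1/4}\xi_j^{(m)}$ has a nondegenerate normal limit. So Lemma 2(ii) can fail without (B).
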